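# Learning Predictive State Representations Consistently: A Proof Without Perturbation Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that plans with a learned model needs that model to become correct as its experience grows. Boots, Siddiqi, and Gordon gave a spectral algorithm for Predictive State Representations (PSRs) with this property: its output converges to the true parameters up to a change of basis. The delicate point is that the empirical singular vectors need not converge, and this is usually handled with matrix perturbation bounds. We give a complete proof that contains *no error estimate*. It rests on two elementary facts: a right inverse of a square matrix is its inverse, and a limit of singular value decompositions is a singular value decomposition. The same proof covers features of tests and histories. Combined with a density estimation argument, which we supply, it also covers continuous observations.

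## 1. INTRODUCTION

To act well in an unfamiliar, partially observable environment, an agent must first learn to predict the effects of its actions. *Predictive State Representations* (PSRs) [10] and *Observable Operator Models* (OOMs) [7] suit this task because they describe state through observable events. Building on *Transformed PSRs* (TPSRs) [12] and on the spectral algorithm for Hidden Markov Models [6], Boots, Siddiqi, and Gordon [2] showed how to learn a TPSR with one singular value decomposition (SVD).

Their main theoretical result has two parts. With exact moments, their formulas return the true PSR in another basis. With empirical moments, the output converges to the true PSR up to a linear transform. They prove the first part by chains of matrix identities, once for discrete events and again for features. For the second they appeal to continuity. That appeal needs an argument, because singular vectors are not continuous functions of a matrix. Indeed, the output can oscillate forever (Section 3).

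Later work offers several routes to such results. The first part is a form of the uniqueness of minimal linear realizations [3], and has short derivations [1, 8, 13]. For the second, the standard route [6, 14, 9] uses perturbation theorems for singular values, singular subspaces, and pseudoinverses. Another route bounds the error in terms of two auxiliary matrices [17, 15]. The closest result to ours is that of Wu and Noé [16], who prove convergence up to equivalence for systems without actions.

The present proof does not measure the error at all. We pass to a subsequence along which the whole SVD converges, observe that the limit is an SVD of the true moment matrix, and apply the exact case. The device is classical: it is the *selection principle* for unitary matrices, which Horn and Johnson use to prove continuity of singular values [5, Chapter 2]. Our contribution is to show that it replaces the entire perturbation analysis, with no assumption on gaps between singular values or on how the SVD is chosen.

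## 2. PREDICTIVE STATE REPRESENTATIONS

Let $A$ and $O$ be finite sets of actions and observations; Section 3.2 treats continuous observations. A *history* $h$ is a past sequence of action-observation pairs, and a *test* $\tau=a_1o_1\ldots a_ko_k$ is a future one. As in [2], a single bar denotes conditioning and a double bar denotes intervening.

A *linear PSR* of dimension $n$ assigns to each history a state $s(h)\in\mathbb R^n$, the vector of success probabilities of $n$ core tests. Its parameters $m_\infty$ and $M_{ao}$ satisfy

$$m_\infty^\top s(h)=1,\qquad M_{ao}\,s(h)=\Pr[o\mid h\,\|\,a]\;s(hao).\tag{1}$$

Applying Equation 1 repeatedly shows that the success probability of every test is linear in the state:

$$\Pr[o_{1:k}\mid h\,\|\,a_{1:k}]=r_\tau^\top s(h),\qquad r_\tau^\top\equiv m_\infty^\top M_{a_ko_k}\cdots M_{a_1o_1}.\tag{2}$$

The system starts from a random history $H$ with distribution $\omega$, and the initial state is $m_1\equiv\mathbb E[s(H)]$.

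### 2.1 Transformed PSRs

Fix tests $\tau_1,\tau_2,\ldots$ and a partition of the histories into *indicative events*, finitely many of each. Let $\phi(H)$ be the indicator vector of the event containing $H$. Let $e$ be the all-ones vector, so that $\phi(H)^\top e=1$.

The algorithm uses three kinds of moments, written $P_{\mathcal H}$, $P_{\mathcal T,\mathcal H}$, and $P_{\mathcal T,ao,\mathcal H}$ in [2]:

- $p_j$ is the probability that $H$ lies in event $j$.
- $P_{ij}$ is the probability that $H$ lies in event $j$ and $\tau_i$ then succeeds, when we execute its actions.
- $[P_{ao}]_{ij}$ is the same probability for the longer test $ao\tau_i$.

Let $R$ have rows $r_{\tau_i}^\top$, and put $K\equiv\mathbb E[s(H)\phi(H)^\top]$. Given $H$, the tests $\tau_i$ have success probabilities $Rs(H)$, and the tests $ao\tau_i$ have success probabilities $RM_{ao}s(H)$. Multiply these two vectors, and the identity $1=m_\infty^\top s(H)$, by $\phi(H)^\top$ and take expectations. Together with $\phi(H)^\top e=1$, this gives

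$$P=RK,\qquad P_{ao}=RM_{ao}K,\qquad p^\top=m_\infty^\top K,\qquad Ke=m_1.\tag{3}$$

As in [2], we assume the tests and events are *sufficient*, meaning that $\operatorname{rank}P=n$. In particular $K$ has rank $n$.

Now take any matrix $U$ with $n$ columns for which $J\equiv U^\top R$ is invertible. Since $U^\top P=JK$, this is equivalent to $U^\top P$ having rank $n$. The pseudoinverse $W\equiv(U^\top P)^\dagger$ is then a right inverse of $U^\top P$, so $J(KW)=I$. Because $J$ is square, $KW=J^{-1}$. Substituting Equation 3 into the definitions of the TPSR parameters gives

$$b_1\equiv U^\top Pe=Jm_1,\tag{4a}$$

$$b_\infty^\top\equiv p^\top W=m_\infty^\top J^{-1},\tag{4b}$$

$$B_{ao}\equiv U^\top P_{ao}W=JM_{ao}J^{-1}.\tag{4c}$$

This is the first part of the result of [2]. The factors $J$ cancel in products, so

$$\Pr[o_{1:t}\,\|\,a_{1:t}]=b_\infty^\top B_{a_to_t}\cdots B_{a_1o_1}b_1,\qquad b_{t+1}\equiv\frac{B_{a_to_t}b_t}{b_\infty^\top B_{a_to_t}b_t}=Js_{t+1},\tag{5}$$

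where $s_t$ is the PSR state filtered from $s_1=m_1$ along a sequence of positive probability.

Every SVD of $P$ supplies a valid $U$. Let $U$ and $V$ hold the first $n$ left and right singular vectors, and let $\Sigma$ be the diagonal matrix of the $n$ nonzero singular values. Then $U^\top P=\Sigma V^\top$ has rank $n$, and $W=V\Sigma^{-1}$. For this choice $U=PW=RJ^{-1}$, so $Ub_t=Rs_t$ is the vector of test predictions.

## 3. LEARNING TPSRS

We collect independent trials. Each trial draws a history from $\omega$ and then executes an action sequence chosen independently of that history. Each entry of each moment is estimated by an average over the trials that executed the actions it requires. If every required action sequence is tried infinitely often, the strong law of large numbers gives, almost surely,

$$\hat p\to p,\qquad \hat P\to P,\qquad \hat P_{ao}\to P_{ao}\tag{6}$$

as the sample size $N$ grows. The algorithm of [2] is as follows.[^1]

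1. Compute $\hat p$, $\hat P$, and $\hat P_{ao}$.
2. Compute an SVD $\hat P=\hat X\hat D\hat Y^\top$. Here $\hat X$ and $\hat Y$ are square orthogonal matrices, and $\hat D$ is rectangular diagonal with nonnegative, nonincreasing diagonal entries. Let $\hat U$ be the first $n$ columns of $\hat X$.
3. With $\hat W=(\hat U^\top\hat P)^\dagger$, return
$$\hat b_1=\hat U^\top\hat Pe,\qquad \hat b_\infty^\top=\hat p^\top\hat W,\qquad \hat B_{ao}=\hat U^\top\hat P_{ao}\hat W.$$

The output itself need not converge. Consider a system that flips a fair coin once and then shows the result forever, with one-step histories and tests. If $f$ is the sample frequency of heads, then $\hat P=\operatorname{diag}(f,1-f)$ and $\hat P_{\rm heads}=\operatorname{diag}(f,0)$. Hence $\hat B_{\rm heads}$ is $\operatorname{diag}(1,0)$ when $f>1/2$ and $\operatorname{diag}(0,1)$ when $0<f<1/2$. Almost surely, both cases occur infinitely often. The linear transform in the consistency statement must therefore depend on the sample.

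**Theorem.** *Suppose that Equations 3 and 6 hold and that $\operatorname{rank}P=n$. For any choice of SVDs in step 2, the matrix $\hat J\equiv\hat U^\top R$ is invertible for all large $N$, and*

$$\hat J^{-1}\hat b_1\to m_1,\qquad \hat b_\infty^\top\hat J\to m_\infty^\top,\qquad \hat J^{-1}\hat B_{ao}\hat J\to M_{ao}.\tag{7}$$

*Proof.* Otherwise there is a subsequence along which $\hat J$ is singular, or along which one of the three quantities stays a fixed distance from its claimed limit. Orthogonal matrices form a compact set, so we can pass to a further subsequence along which $\hat X\to X$ and $\hat Y\to Y$, with $X$ and $Y$ orthogonal. Then

$$\hat D=\hat X^\top\hat P\hat Y\;\to\;X^\top PY\equiv D.$$

Like each $\hat D$, the limit $D$ is diagonal with nonnegative, nonincreasing entries. So $P=XDY^\top$ is an SVD of $P$.

Let $U,V,\Sigma$ be the leading parts of this SVD, as in Section 2.1, and let $\hat U,\hat V,\hat\Sigma$ be the corresponding parts of the SVD of $\hat P$. Since $\Sigma$ is invertible, so is $\hat\Sigma$ eventually, and

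$$\hat W=(\hat\Sigma\hat V^\top)^\dagger=\hat V\hat\Sigma^{-1}\;\to\;V\Sigma^{-1}=W.$$

Every factor in step 3 now converges. Thus the output tends to the parameters $b_1,b_\infty,B_{ao}$ built from $U$, while $\hat J$ tends to the invertible matrix $J=U^\top R$. By Equation 4, the limits in Equation 7 hold along this subsequence, which is a contradiction. ∎

This is the second part of the result of [2]. It applies to any sampling scheme for which Equation 6 holds. The probability in Equation 5 is a polynomial in the parameters and is unaffected by a change of basis, so its estimate converges for every finite sequence. Likewise $\hat J^{-1}\hat b_t\to s_t$ along every finite sequence of positive probability.[^2]

The proof differs from earlier ones in how it treats the random matrix $\hat U$. Hsu et al. [6] build an intermediate model from the true moments and $\hat U$. They use the theorems of Weyl and Wedin to show that this model is valid, and a pseudoinverse perturbation bound to compare it with the learned one. Their analysis yields explicit sample sizes, which ours does not and which [2] does not claim.

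Zhao et al. [17] and Wu and Noé [16] write the estimator as a moment matrix between two multipliers, as in step 3, and Wu and Noé factor the limiting moments as in Equation 3. We claim no novelty for this algebra. But the multipliers depend on the sample. To replace the moments between them by their limits, one must bound the multipliers, bound the inverse of the change of basis, and carry the remainders through the products. Passing to a subsequence removes all three tasks, because everything in the formulas then converges.

We now turn to the two extensions in [2].

### 3.1 Learning with Features of Tests and Histories

Let the *indicative features* $\phi(H)$ be any integrable vector function of the history with $\phi(H)^\top e=1$ for a known vector $e$. Including a constant feature is enough. Let the *characteristic features* $\psi$ be weighted sums of test outcomes or, more generally, bounded functions of the observations that follow prescribed action sequences. The moments become

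$$p=\mathbb E[\phi(H)],\qquad P=\mathbb E[\psi\,\phi(H)^\top],\qquad P_{ao}=\mathbb E[\mathbf 1_o\,\psi\,\phi(H)^\top\,\|\,a].$$

In the last expression, $\mathbf 1_o$ indicates that action $a$ produces $o$, and $\psi$ is measured after that step.

By Equation 2, the mean of $\psi$ after a history $h$ is linear in $s(h)$. Call it $Rs(h)$. For sums of tests weighted by a matrix $\Phi^{\mathcal T}$, the new $R$ is $\Phi^{\mathcal T}$ times the old one. By Equation 1, the mean of $\mathbf 1_o\psi$ is

$$\Pr[o\mid h\,\|\,a]\,Rs(hao)=RM_{ao}s(h).$$

Multiplying by $\phi(H)^\top$ and averaging gives Equation 3 again, and the strong law again gives Equation 6. So Equation 4 and the theorem hold for features, with no further derivation.

The condition $\operatorname{rank}P=n$ now refers to the feature moments. It is implicit in [2], where it is needed to cancel $U^\top P$ against its pseudoinverse, and it cannot be dropped. If the only indicative feature is a constant, then every $B_{ao}$ has rank at most one, whatever the rank of $M_{ao}$.

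### 3.2 Kernel Estimates for Continuous Observations

For observations in $\mathbb R^d$, consistency is only sketched in [2], so we give a precise version. The additional work is density estimation and does not involve the SVD.

Read the probabilities in Equation 1 as densities, with $M_{ao}$ integrable in $o$, and assume the features are bounded. Then $P_{ao}=RM_{ao}K$ is a matrix-valued density in $o$. Let $\kappa_1,\ldots,\kappa_l$ be Gaussian densities with a common covariance $C$. Let $\bar\kappa$ be their average, and let $w_j=\kappa_j/(l\bar\kappa)$ be the normalized kernel weights. From $N$ trials that begin with action $a$, form

$$\hat P_{aj}=\frac1N\sum_{t=1}^N w_j(o_t)\,\psi_t\phi_t^\top,\qquad \hat P_{ao}=\sum_{j=1}^l\kappa_j(o)\,\hat P_{aj}.\tag{8}$$

Step 3 then makes $\hat B_{ao}$ equal to $l\bar\kappa(o)$ times a convex combination of the base operators $\hat U^\top\hat P_{aj}\hat W$. The scalar cancels in the state update, which is therefore the update of [2].

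Let $q$ be the density of the observation that follows $H\sim\omega$ and a uniformly random action. We assume that the kernels are chosen independently of the trials, and we condition on them. We also assume

$$l/N\to0,\qquad \operatorname{tr}C\to0,\qquad \|\bar\kappa-q\|_1\to0.$$

The last condition is ordinary $L_1$ consistency of kernel density estimation, on which [2] also relies. By Devroye's theorem [4], it holds almost surely when the centers are the first $l$ terms of an i.i.d. sequence from $q$ and $C=\beta^2C_0$, with $C_0$ fixed and positive definite, $\beta\to0$, and $l\beta^d\to\infty$.

We show that $\hat P_{ao}\to P_{ao}$ in $L_1(do)$ almost surely. Fix one matrix entry. Write $f(o)$, $\hat f(o)$, and $\hat f_j$ for that entry of $P_{ao}$, $\hat P_{ao}$, and $\hat P_{aj}$, and let $c$ bound the corresponding product of features.

*Sampling error.* We have $\|\hat f-\mathbb E\hat f\|_1\le\Delta\equiv\sum_j|\hat f_j-\mathbb E\hat f_j|$. Since $\sum_jw_j^2\le1$, the Cauchy–Schwarz inequality gives

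$$\mathbb E\Delta\le\sum_jc\sqrt{\mathbb E[w_j^2]/N}\le c\sqrt{l/N}\to0.$$

McDiarmid's inequality [11] states that if changing any one of $N$ independent variables changes a function by at most $\gamma$, then the function exceeds its mean by $\delta$ with probability at most $\exp(-2\delta^2/(N\gamma^2))$. For $\Delta$ we can take $\gamma=2c/N$. These probabilities are summable in $N$, so $\Delta\to0$ almost surely by the Borel–Cantelli lemma.

*Smoothing error.* We have $\mathbb E\hat f=\Lambda f$, where the linear map $\Lambda f\equiv\sum_j\kappa_j\int w_jf$ does not increase $L_1$ norms. Let $g$ be bounded and $\lambda$-Lipschitz. Since $w_j\bar\kappa=\kappa_j/l$,

$$\|\Lambda(g\bar\kappa)-g\bar\kappa\|_1\le\frac1l\sum_j\iint\kappa_j(o)\kappa_j(o')\,|g(o')-g(o)|\,do\,do'\le\lambda\sqrt{2\operatorname{tr}C}.$$

Therefore

$$\|\Lambda f-f\|_1\le2\|f-g\bar\kappa\|_1+\lambda\sqrt{2\operatorname{tr}C}\;\to\;2\|f-gq\|_1.$$

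The limit can be made arbitrarily small, because $|f|\le c|A|q$ and bounded Lipschitz functions are dense in $L_1(q)$. Hence $\hat f\to f$ in $L_1$.

The proof of the theorem now applies unchanged. Along the chosen subsequence $\hat U\to U$ and $\hat W\to W$, so $\hat U^\top\hat P_{ao}\hat W\to B_{ao}$ in $L_1(do)$. Thus Equation 7 holds almost surely, with its last limit read as

$$\int\big\|\hat J^{-1}\hat B_{ao}\hat J-M_{ao}\big\|\,do\to0.$$

Replacing one factor at a time in Equation 5 shows that the predicted joint density of any fixed number of observations also converges in $L_1$.

## 4. PLANNING IN TPSRS

The theorem carries over directly to exact planning. Suppose that $A$, $O$, and the horizon are finite, and that the reward is a known function of the current action and observation. The value of a deterministic policy is then a fixed linear combination of the probabilities in Equation 5, so its value in the learned model converges to its true value. There are only finitely many such policies. Almost surely, therefore, for all large $N$, every policy among them that maximizes the learned value is optimal in the true system. The results of [2] on approximate point-based planning are experimental, and we do not address them.

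## 5. CONCLUSIONS

We have proved the consistency of the spectral learning algorithm of Boots, Siddiqi, and Gordon under its original rank condition. With exact moments, the result follows from one factorization and the identity $KW=J^{-1}$. With empirical moments, it follows because every limit point of the algorithm's output is an output on exact moments. Features need no separate proof, and continuous observations need only the convergence of a density estimate. Perturbation bounds remain useful for explicit sample sizes, but consistency does not require them.

[^1]: Step 3(a) in [2] prints $\hat b_1=\hat U^\top\hat P_{\mathcal H}$, whose dimensions do not match in general. We follow the definition of $b_1$ in Equations 5a and 10a of that paper.

[^2]: A rate can be recovered afterwards. The proof shows that every subsequence has a further subsequence along which $\hat W$, $\hat J$, and $\hat J^{-1}$ converge, so these matrices are bounded for large $N$. If $\varepsilon$ is the largest error in Equation 6, then $\hat J(K\hat W)=\hat U^\top P\hat W=I+O(\varepsilon)$, so $K\hat W=\hat J^{-1}+O(\varepsilon)$. Substituting Equation 3 into step 3 shows that all three errors in Equation 7 are $O(\varepsilon)$.
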